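# LOCAL ACCELERATION OF MULTIDIMENSIONAL SCALING BY CONFIGURATIONS OF THE WRONG SIZE

Claude

*Autonomous unpublished manuscript*

The relaxed update of De Leeuw and Heiser does not correct an error in the size of a stationary configuration. We show that this error governs its speed near a nondegenerate minimum. With a lagged form of the update and a suitable error, the local rate $1-\varepsilon$ of the basic algorithm becomes about $1-\sqrt{\varepsilon/2}$, provided the nonzero eigenvalues of the basic iteration stay away from zero. No linear recursion with constant coefficients that works on all unidimensional problems with linear restrictions attains this order at a fixed point.

## 1. Introduction

Users of least squares multidimensional scaling (MDS) take some trouble over the shape of the initial configuration, and none over its size. For the basic majorization algorithm they are right. It replaces a configuration $X$ by its Guttman transform $\overline X$, and all positive multiples of $X$ have the same transform. The basic algorithm is slow, however. Its linear convergence rate is $1-\varepsilon$, often with $\varepsilon$ very small. De Leeuw and Heiser [9, Section 4] therefore double the step, and find that the *relaxed update* $X^+=2\overline X-X$ needs about half as many iterations.

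The relaxed update remembers the size. If $U$ is its own transform and $|t|<1$, it sends $(1+t)U$ to $(1-t)U$ and back again. There are three ways to react to this. The first is to shorten the step slightly, which brings us into the range covered by the convergence proof in [9]. The second is to remove the oscillation by rescaling, or by inserting ordinary steps [7]. The third is to leave it alone and report the transforms, which do not oscillate. This raises a question that does not seem to have been asked. *What does an error in the size do to the convergence of the shape?*

The answer is that it helps. We study metric MDS, unrestricted or with linear restrictions, and the recursion

$$X^k=\overline X^{k-1}+\overline X^{k-m}-X^{k-m}.\tag{1}$$

The relaxed update has *lag* $m=1$. For every lag an iteration costs one transform, and there are no step-sizes, loss evaluations or safeguards. There are three results.

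In the first place (1) has a decreasing function, whatever the start. In one dimension the transforms always reach a stationary point in finitely many steps. In more dimensions the accumulation points of $\frac12(X^k+X^{k-m})$ are stationary. For $m=1$ this is unconditional, and for $m>1$ we prove it under a condition on coinciding points.

In the second place, suppose we start close enough to a nondegenerate minimum, with sizes alternately $1+t$ and $1-t$ times the right one. For $m=1,3,5$, and $t$ below an explicit bound, the transforms converge with rate

$$1-\frac{2\varepsilon}{1-mt^2}+O(\varepsilon^2).$$

Here $\varepsilon\to0$, while the nonzero eigenvalues of the derivative of the transform stay away from zero. The relaxed update can gain any factor below four in this way, instead of two. Lag three can gain any factor below $17+12\sqrt2\approx33.97$. For lag five there is no limit, and adjusting $t$ to $\varepsilon$ gives the rate $1-(1+o(1))\sqrt{\varepsilon/2}$.

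In the third place, this cannot be done at a fixed point. Consider any linear recursion in past configurations and transforms, with constant coefficients, that finds a stationary point in every unidimensional problem with linear restrictions. At a fixed point its limiting gain is at most two. Even if its coefficients are tuned to $\varepsilon$, its worst-case gain stays bounded. Thus the factor of De Leeuw and Heiser is the best possible at fixed points, while their own update exceeds it on a cycle.

## 2. Related work

We use the notation of [9], with sums over unordered pairs $e=\{i,j\}$. The loss is

$$\sigma(X)=\sum_e w_e(\delta_e-d_e(X))^2=1-2\rho(X)+\eta^2(X).$$

Here $X$ is a centered $n\times p$ matrix, $X_e=x_i-x_j$ for $i<j$, and $d_e(X)=|X_e|$. Weights and dissimilarities are nonnegative, $\sum w_e\delta_e^2=1$, and the pairs with positive weight form a connected graph. With $c_e=w_e\delta_e$ we have $\rho(X)=\sum c_ed_e(X)$ and $\eta^2(X)=\sum w_ed_e^2(X)=\operatorname{tr}X'VX$.

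The basic algorithm goes back to Guttman [11]. Its rate was determined by De Leeuw [6, 8], who concludes in [6] that little is to be expected from step-size techniques. The oscillation of the relaxed update is described in De Leeuw [7], as a defect to be repaired.

Faster algorithms fall into two classes. Those in the first class inspect the loss, and reject or shorten bad steps. Examples in MDS are vector extrapolation (Rosman et al. [15]) and the line search of Aragón Artacho and Vuong [2]. Those in the second class use prescribed coefficients. They include the Chebyshev steps of Young [19], the schedules of Altschuler and Parrilo [1], and the momentum methods of Polyak [13] and Nesterov [12]. The square root order is familiar from this class, but its guarantees are for quadratic or convex problems, and $\sigma$ is not convex. What is new in (1) is that this order is combined, in one recursion with constant coefficients, with a majorization argument that holds from every start. Orbits of period two in gradient methods have been studied by Chen and Bruna [4], with a view to their existence and stability.

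Our negative result also has predecessors. Arjevani and Shamir [3] rule out acceleration by time-invariant methods on smooth convex problems. Goujaud, Taylor, and Dieuleveut [10] show that accelerated tunings of Polyak's method cycle on the roots of unity for some strongly convex function. We borrow the shape of their cycles, and realize it by an MDS problem for recursions of any length. The use of the Schwarz–Pick inequality to bound rates is adapted from the gain margin arguments of Ugrinovskii, Petersen, and Shames [16] and Wu et al. [18].

## 3. Algorithm model

Let $\Omega$ be a subspace of the centered $n\times p$ matrices, with inner product $\langle X,Z\rangle=\operatorname{tr}X'VZ$ and norm $\eta$. This covers unrestricted scaling and the linear models of [9, Section 5], such as the simplex, the circumplex, and scaling with uniquenesses. All configurations below are in $\Omega$.

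Put $s_e(X)=X_e/d_e(X)$, with $s_e(X)=0$ if $d_e(X)=0$. The *transform* $\overline X\in\Omega$ is defined by

$$\langle\overline X,Z\rangle=\sum_e c_e\,s_e(X)'Z_e\qquad\text{for all }Z\in\Omega.\tag{2}$$

It is the projected Guttman transform $P_\Omega(V^-B(X)X)$ of [9].

Say that $U$ *supports* $X$ if $\langle U,Z\rangle\le\rho(Z)$ for all $Z\in\Omega$, with equality at $Z=X$. This relation is closed. The configurations supported by a given $U$ form a convex cone, and the supports of a given $X$ form a convex set. By Cauchy–Schwarz $\overline X$ supports $X$, and $\rho\le\eta$, so that $\eta(\overline X)\le1$. A configuration is stationary, or *desirable*, if it supports itself. By the chain rule for subgradients [14, Theorem 23.9] this agrees with the definition in [9].

A pair is *active* if $c_e>0$, and $X$ is *regular* if $d_e(X)>0$ for all active pairs. In unrestricted scaling all local minima are regular [5]. Near a regular $X$ the transform is smooth, and $\overline X$ is the only support of $X$.

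Now choose $m\ge1$ and any $X^0,\dots,X^{m-1}$, and apply (1) for $k\ge m$. The residuals $G^k=X^k-\overline X^k$ satisfy

$$X^k-\overline X^{k-1}=-G^{k-m},\qquad G^k+G^{k-m}=\overline X^{k-1}-\overline X^k.\tag{3}$$

Define

$$E_k=\sigma(X^k)+\sum_{j=1}^{m-1}\eta^2(G^{k-j})$$

and

$$D_k=\langle\overline X^k-\overline X^{k-1},X^k\rangle=\sum_e c_e\big(d_e(X^k)-s_e(X^{k-1})'X^k_e\big).\tag{4}$$

Every term of the last sum is nonnegative.

**Theorem 1.** *For $k\ge m$ we have $E_k=E_{k-1}-2D_k$. Consequently the sequence $X^k$ is bounded, and $\sum D_k<\infty$.*

**Proof.** Since $\rho(X^k)=\langle\overline X^{k-1},X^k\rangle+D_k$, completing the square gives

$$\sigma(X^k)=1-\eta^2(\overline X^{k-1})+\eta^2(X^k-\overline X^{k-1})-2D_k.$$

In the same way $\sigma(X^{k-1})=1-\eta^2(\overline X^{k-1})+\eta^2(G^{k-1})$. By (3),

$$\sigma(X^k)+\eta^2(G^{k-1})=\sigma(X^{k-1})+\eta^2(G^{k-m})-2D_k,$$

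which is the stated identity. The rest follows from $0\le(\eta(X^k)-1)^2\le\sigma(X^k)\le E_k\le E_{m-1}$. ∎

To identify the accumulation points we use a standard fact on parallel redrawings (cf. Whiteley [17]). A configuration is *collinear* if all its points lie on one line.

**Theorem 2.** *If $X$ is not collinear, and $Z_e$ is a multiple of $X_e$ whenever $X_e\ne0$, then $Z$ is a multiple of $X$.*

**Proof.** Suppose $x_1,x_2,x_3$ are not on a line. The sides of the triangle $z_1,z_2,z_3$ are parallel to theirs, so $z_i=cx_i+v$ for $i\le3$. For any other $i$, two of the vectors $x_i-x_1$, $x_i-x_2$, $x_i-x_3$ are linearly independent. The vector $z_i-cx_i-v$ is a multiple of both, and thus vanishes. Centering gives $v=0$. ∎

**Theorem 3.** *All accumulation points of $M^k=\frac12(X^k+X^{k-m})=\frac12(\overline X^{k-1}+\overline X^{k-m})$ are desirable in each of the following cases.*

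(a) *$m=1$.*

(b) *All accumulation points of $X^k$ are regular.*

(c) *All pairs are active, and no accumulation point of $X^k$ is both collinear and irregular.*

*In cases* (a) *and* (b) *the accumulation points of $\overline X^k$ are desirable too.*

**Proof.** Any subsequence has a further subsequence along which $X^{k-j}\to X_{(j)}$ and $\overline X^{k-j}\to U_j$ for $0\le j\le m$. Then $M^k$ tends to

$$M=\tfrac12(X_{(0)}+X_{(m)})=\tfrac12(U_1+U_m).$$

Each $U_j$ supports $X_{(j)}$. Because $D_k\to0$, it also supports $X_{(j-1)}$ if $j\ge1$.

In cases (a) and (b) the $X_{(j)}$ with $0<j<m$, if there are any, have a unique support. Hence $U_1=\dots=U_m=M$. Thus $M$ supports $X_{(0)}$ and $X_{(m)}$, and therefore their midpoint, which is $M$. Since $\overline X^{k-1}\to M$, the last statement follows as well.

In case (c) the same argument applies if all $X_{(j)}$ are regular. Otherwise one of them is not collinear. Each term of (4) tends to zero. Multiplying it by $d_e(X^{k-1})$ and passing to the limit, we find that neighbouring members $X,Z$ of the list $X_{(0)},\dots,X_{(m)}$ satisfy $X_e'Z_e=|X_e||Z_e|$ for all $e$. No member is zero, because zero is collinear and irregular. By Theorem 2 they are all positive multiples of each other. Thus $U_1$ and $U_m$ support $M$, and so does their midpoint $M$. ∎

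## 4. Unidimensional scaling

If $p=1$ all configurations are collinear, and the iterates may come arbitrarily close to ties. Nevertheless no condition is needed.

**Theorem 4.** *Let $p=1$. For all data, all subspaces $\Omega$, all lags and all starts, $\overline X^k$ is eventually constant and desirable.*

**Proof.** Now $s_e\in\{-1,0,1\}$, so there are only finitely many transforms. Say that an active pair $e$ *switches* at $k\ge m$ if $s_e(X^k)\ne s_e(X^{k-1})$, and give this switch the *label* $(e,\,k\bmod m)$. Only switching pairs contribute to (4), and each contributes at least $c_e|X_e^k|$. Hence $X^k_e$ is uniformly small at late switches.

For a set $F$ of labels, an *$F$-interval* is an interval of indices in which all switches have labels in $F$. Choose $F$ minimal such that there are arbitrarily long $F$-intervals. These can also be taken arbitrarily late. Suppose $F$ is not empty. By minimality there is an $L$ such that every $F$-interval of length $L$ contains all labels of $F$.

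Take a long and late $F$-interval, of length $\ell$. Fix a residue $j$ for which $F_j=\{e:(e,j)\in F\}$ is not empty. Let $k_1<k_2<\cdots$ be the indices of the interval with residue $j$, and put $W^i=(-1)^iX^{k_i}$. By (1),

$$W^i-W^{i-1}=(-1)^i(\overline X^{k_i-1}+\overline X^{k_i-m}).$$

Thus the differences $W^i-W^h$ with $|i-h|\le L$ belong to a finite set that does not depend on the interval. At two successive switches with label $(e,j)$ the values of $W_e^i$ are both small, and their difference is in a fixed finite set. If the interval is late enough they are equal. Call the common value $\beta_e$, and let $\beta=(\beta_e)_{e\in F_j}$.

Each label first occurs within $L$ steps of the beginning. Hence $\beta$ differs from $(W^1_e)_{e\in F_j}$ by a vector in a fixed finite set. The distance from $\beta$ to the subspace $\{(Z_e)_{e\in F_j}:Z\in\Omega\}$ therefore has only finitely many possible values. It is at most $|\beta|$, so it is zero if the interval is late enough. Consequently there is a $Z\in\Omega$ with $Z_e=\beta_e$ on $F_j$ and $\eta(Z)\le C|\beta|$, where $C$ does not depend on the interval.

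All pairs that switch at $k_i$ have $X^{k_i}_e=(-1)^iZ_e$. By (2) and (3),

$$D_{k_i}=(-1)^i\langle\overline X^{k_i}-\overline X^{k_i-1},Z\rangle=(-1)^{i+1}\langle G^{k_i}+G^{k_i-m},Z\rangle.$$

The sum over $i$ telescopes, and the residuals are bounded. Thus

$$\lfloor\ell/L\rfloor\sum_{e\in F_j}c_e|\beta_e|\le\sum_iD_{k_i}\le C'|\beta|,$$

with $C'$ independent of the interval. For large $\ell$ this forces $\beta=0$.

The argument applies to each residue. Hence every switch in a sufficiently long and late $F$-interval ends in $s_e=0$. But some pair switches at least twice in the interval, and two successive switches of one pair cannot both end in zero. We conclude that $F$ is empty.

There are therefore $3m$ consecutive iterates with the same transform $U$. For the last $2m$ of them $X^k=2U-X^{k-m}$, so the last $m$ repeat the first $m$. From then on the sequence is periodic, with constant transform $U$. Finally $U$ supports $X^k$ and $X^{k-m}$, and hence their midpoint $U$. ∎

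## 5. Speed of convergence

Let $p$ be arbitrary again, and let $U$ be regular and desirable. The derivative $J$ of the transform at $U$ is self-adjoint, and

$$\langle JZ,Z\rangle=\sum_{e\text{ active}}\frac{c_e}{d_e(U)}\big(|Z_e|^2-(s_e(U)'Z_e)^2\big)\ge0.$$

Its kernel consists of the $Z$ with $Z_e$ a multiple of $U_e$ for all active $e$. By homogeneity the derivative at $cU$ is $J/c$ for $c>0$. The Hessian of $\sigma$ at $U$ is $2(I-J)$.

Let $\mathcal G$ be the compact group of orthogonal $p\times p$ matrices $Q$ with $\Omega Q=\Omega$. The orbit $U\mathcal G$ is a manifold of desirable points, so $J$ is the identity on its tangent space at $U$. We call $U$ a *nondegenerate minimum* if all eigenvalues of $J$ on the orthogonal complement of this tangent space are less than one.

Suppose that the eigenvalues other than $0$ and $1$ are in $[\kappa_1,\kappa_2]$, where $0<\kappa_1\le\kappa_2=1-\varepsilon<1$. If $\kappa_2$ is attained, it is the rate of the basic algorithm [6, 8]. We shall let $\varepsilon\to0$ with $\kappa_1$ fixed. If all pairs are active and $U$ is not collinear, the kernel of $J$ is one-dimensional by Theorem 2. By continuity one $\kappa_1$ then serves for any compact family of such problems.

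Let $m=2l+1$ be odd and $|t|<1$. Then $X^k=(1+(-1)^kt)U$ solves (1). Define

$$P_\kappa(\lambda)=(1-t^2)\lambda^m+t^2-(\kappa\lambda^l+\kappa-1)^2.\tag{5}$$

Observe that $P_0(\lambda)=(1-t^2)(\lambda^m-1)$, and that

$$P_1(\lambda)=(\lambda-1)\Big((1-t^2)\lambda^{m-1}-t^2\sum_{j=0}^{m-2}\lambda^j\Big).\tag{6}$$

The *rate* $r\ge0$ of the cycle is defined by letting $r^2$ be the largest modulus of a zero of $P_1(\lambda)/(\lambda-1)$ or of any $P_\kappa$ with $\kappa_1\le\kappa\le\kappa_2$. The name is justified by the next result.

**Theorem 5.** *Let $U$ be a nondegenerate minimum, and suppose $r<\theta<1$. If $X^j$ is close enough to $(1+(-1)^jt)U$ for $0\le j<m$, then $\eta(\overline X^k-UQ)=O(\theta^k)$ for some $Q\in\mathcal G$, and $X^k$ approaches a sequence of period $2m$.*

**Proof.** Linearize (1) along the cycle. The linearization splits along the eigenvectors of $J$. For an eigenvalue $\kappa$, write the component of the perturbation of $X^k$ as $(1+(-1)^kt)y_k$. The component for $\overline X^k$ is then $\kappa y_k$. Because $m$ is odd,

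$$(1+(-1)^kt)y_k=\kappa y_{k-1}+(\kappa-1+(-1)^kt)y_{k-m}.$$

Try $y_k=az^k$ for even $k$ and $y_k=bz^k$ for odd $k$, with $z\ne0$. This gives

$$(1+t)a=\big(\kappa z^{-1}+(\kappa-1+t)z^{-m}\big)b,$$

$$(1-t)b=\big(\kappa z^{-1}+(\kappa-1-t)z^{-m}\big)a.$$

There is a nonzero solution if and only if $P_\kappa(z^2)=0$. For $\kappa$ near zero $P_\kappa$ has $m$ distinct nonzero zeros, so $P_\kappa/(1-t^2)$ is the characteristic polynomial of the $m\times m$ matrix that performs two steps. Both polynomials depend polynomially on $\kappa$, and thus they agree for all $\kappa$.

Let $\Phi:\Omega^m\to\Omega^m$ perform $2m$ steps. At the cycle the eigenvalues of its derivative are the $m$th powers of the zeros just found. Exactly $q=m\dim\ker J+\dim U\mathcal G$ of them are equal to one. The others have modulus at most $r^{2m}$.

Next consider the starts $X^j=(U+Z^j)Q$, with $Z^j\in\ker J$ near $(-1)^jtU$ and $Q\in\mathcal G$ near $I$. For active $e$ the vectors $(U\pm Z^j)_e$ are positive multiples of $U_e$, so $(U\pm Z^j)Q$ has transform $UQ$. By (1) these starts are fixed points of $\Phi$. Let $Q$ run through a submanifold of $\mathcal G$ that parametrizes the orbit near $U$. Since $\ker J$ is orthogonal to the tangent space of the orbit, we obtain a $q$-dimensional manifold of fixed points.

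Choose smooth coordinates $(u,v)$, centered at the cycle, in which this manifold is $v=0$. Because $\Phi(u,0)=(u,0)$, we have

$$v^+=L(u,v)v,\qquad|u^+-u|\le C|v|,$$

with $L$ continuous. The derivative of $\Phi$ at the origin is block triangular, with diagonal blocks the identity of order $q$ and $L(0,0)$. So $L(0,0)$ has spectral radius at most $r^{2m}$, and in a suitable norm $\|L(u,v)\|\le\theta^{2m}$ near the origin. For a start close enough to the origin, $v$ decreases geometrically and the total change in $u$ is $O(|v^0|)$. The orbit therefore stays in the neighbourhood, and converges to a point of the manifold with factor $\theta^{2m}$. The intermediate iterates and their transforms are smooth functions of $(u,v)$, which completes the proof. ∎

In practice we take one approximate solution $Y$, and start with $X^j=(1+(-1)^jt)Y$. We now determine how large $t$ can be if nothing is known about the eigenvalues. Put

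$$T_1=\tfrac12,\qquad T_3=8\sqrt2-11,\qquad T_5=\tfrac15.$$

**Theorem 6.** *Let $m\in\{1,3,5\}$. If $t^2<T_m$, then $r<1$ for all $\kappa_1$ and $\kappa_2$. This is no longer true if $t^2=T_m$. For $m=5$ and $0<\kappa<1$, however, the zeros of $P_\kappa$ are still inside the unit circle when $t^2=T_5$.*

**Proof.** Write $T=t^2$ and $\nu=1-\kappa$. If $T<T_m$, then $mT<1$. The leading term of the second factor in (6) then dominates for $|\lambda|\ge1$, so this factor has no zeros there. If $m=5$ and $T=T_5$ it vanishes at one.

From now on $0<\kappa<1$. For $m=1$ the only zero of $P_\kappa$ is

$$\lambda=1-\frac{4\kappa(1-\kappa)}{1-t^2}.\tag{7}$$

It is in $(-1,1)$ if $T<\frac12$, and it equals $-1$ if $T=\kappa=\frac12$.

For $m=3,5$ we look for zeros on the unit circle. We have

$$\mathrm e^{-im\phi}P_\kappa(\mathrm e^{2i\phi})=(1-T)\mathrm e^{im\phi}+(T-\nu^2)\mathrm e^{-im\phi}-\kappa^2\mathrm e^{i(m-2)\phi}+2\kappa\nu\,\mathrm e^{-i\phi}.$$

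The real part does not involve $T$. It factors as

$$4\kappa\cos l\phi\,(\nu\cos\phi\cos l\phi-\sin\phi\sin l\phi).$$

This is nonzero if $\sin\phi=0$. Put $x=\cos2\phi$, and write the imaginary part as $S(x)\sin\phi$.

For $m=3$ the real part is $2\kappa\cos\phi\,((1+\nu)x-\kappa)$, and

$$S(x)=(1-2T+\nu^2)(1+2x)-\kappa^2-2\kappa\nu.$$

At the two values of $x$ where the real part vanishes,

$$S(-1)=-2(1-T),\qquad S\Big(\frac{\kappa}{1+\nu}\Big)=\frac{2\,(2\nu^2-(1-T)\nu+1-3T)}{1+\nu}.$$

The quadratic in $\nu$ has discriminant $T^2+22T-7$, which is negative for $0\le T<T_3$. For $T=T_3$ the quadratic vanishes at $\nu=3-2\sqrt2$, which gives a zero on the circle.

For $m=5$ the real part is $4\kappa x\cos\phi\,((1+\nu)x-1)$, and

$$S(x)=(1-2T+\nu^2)(4x^2+2x-1)-\kappa^2(1+2x)-2\kappa\nu.$$

At the three values of $x$ where the real part vanishes,

$$S(-1)=1-2T+(\kappa-\nu)^2,\qquad S(0)=-2(1-T),$$

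$$S\Big(\frac1{1+\nu}\Big)=\frac{2\,(1-5T+(3+T)\nu^2)}{(1+\nu)^2}.$$

None of these is zero for $0\le T\le\frac15$.

Thus in the stated ranges there are no zeros on the circle. If $T=0$ and $|\lambda|>1$, then $|\kappa\lambda^l-\nu|^2\le|\lambda|^{2l}<|\lambda|^m$, so for $T=0$ all zeros are inside. The degree is constant, and by continuity they remain inside as $T$ increases. ∎

We can now prove the main result.

**Theorem 7.** *Fix $\kappa_1\in(0,1)$, and let $\varepsilon=1-\kappa_2$ tend to zero.*

(a) *If $m\in\{1,3,5\}$ and $t$ is fixed, with $t^2<T_m$, then*

$$r=1-\frac{2\varepsilon}{1-mt^2}+O(\varepsilon^2).$$

(b) *If $m=5$ and $5t^2=1-\sqrt{32\varepsilon}$, then*

$$r=1-(1+o(1))\sqrt{\varepsilon/2}.$$

**Proof.** Put $\gamma=1-mt^2$ and $\nu=1-\kappa$. By (5) and (6),

$$P_\kappa(1)=4\nu(1-\nu),\qquad P_1'(1)=\gamma.\tag{8}$$

In case (a) the simple zero of $P_1$ at one continues to a real analytic zero $1-4\nu/\gamma+O(\nu^2)$, which is decreasing on some interval $[0,\nu_0]$. Take $\nu_0$ small. By Theorem 6 and compactness, the other zeros for $\nu\le\nu_0$, and all zeros for $\nu_0\le\nu\le1-\kappa_1$, lie in a fixed disc of radius less than one. Hence $r^2=1-4\varepsilon/\gamma+O(\varepsilon^2)$.

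In case (b) we have $\gamma=\sqrt{32\varepsilon}$, and we must show that $r^2=1-\frac14\gamma+o(\gamma)$. Consider any sequence $\varepsilon\to0$, with any choice of $\nu\in[\varepsilon,1-\kappa_1]$. We may assume that $\nu$ converges. If its limit is positive, the zeros stay in a disc of radius less than one, by the last part of Theorem 6. So let $\nu\to0$.

At $(\gamma,\nu)=(0,0)$ the polynomial is

$$\tfrac15(\lambda-1)^2(4\lambda^3+3\lambda^2+2\lambda+1).$$

By the Eneström–Kakeya bound, the zeros of the cubic have modulus at most $\frac34$, the largest ratio of a coefficient to the preceding one. The two factors are coprime, so near $(0,0)$ there is a factorization

$$P_\kappa(\lambda)=\big((\lambda-1)^2+A(\lambda-1)+B\big)K(\lambda),$$

with real coefficients that are analytic in $(\gamma,\nu)$. At the origin $A=B=0$ and $K(1)=2$. The zeros of $K$ stay in a disc of radius less than one. From (8),

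$$B=2\nu(1+o(1)),\qquad A=\tfrac12\gamma+O(\gamma^2+\nu).$$

The product of the zeros of the quadratic is $\Pi=1-A+B$. At the origin $\partial\Pi/\partial\gamma=-\frac12$, and by Theorem 6 we have $\Pi\le1$ if $\gamma=0$ and $\nu>0$. Therefore $\Pi\le1-\frac12\gamma+o(\gamma)$. If the two zeros are not real, their modulus is $\sqrt\Pi\le1-\frac14\gamma+o(\gamma)$.

If they are real, then $A^2\ge4B$. This implies $\nu=O(\gamma^2)$, and thus $A^2=8\varepsilon(1+o(1))$. But also $4B\ge8\varepsilon(1+o(1))$. So the discriminant is $o(\gamma^2)$, and both zeros are $1-\frac14\gamma+o(\gamma)$.

For $\nu=0$ the zero other than one is $1-A=1-\frac12\gamma+o(\gamma)$. This proves the upper bound on $r^2$. For $\nu=\varepsilon$ the mean of the two zeros is $1-\frac12A=1-\frac14\gamma+o(\gamma)$, which proves the lower bound. ∎

The *gain* $\log r/\log(1-\varepsilon)$ is the factor by which the asymptotic number of iterations is divided. Table 1 summarizes Theorems 6 and 7(a).

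**Table 1.** Limiting gain over the basic algorithm

| Lag | Bound on $\lvert t\rvert$ | Gain at $t=0$ | Supremum over $t$ below the bound |
|---|---|---|---|
| 1 | 0.7071 | 2 | 4 |
| 3 | 0.5601 | 2 | $17+12\sqrt2$ |
| 5 | 0.4472 | 2 | $\infty$ |

The mechanism is easiest to see for lag one. If $X=(1+t)Y$, then

$$X^+=(1-t)\Big(Y+\frac2{1-t}(\overline Y-Y)\Big).$$

The shape thus takes steps $2/(1-t)$ and $2/(1+t)$ in turn. For $t^2=\frac12$ these are Young's Chebyshev steps of period two for the interval $[0,1]$. For lag five the quadratic factor in the last proof has the same form as the characteristic polynomial of a momentum method, with $1-5t^2$ in the role of friction.

For the relaxed update itself we can say which $t$ is selected by an ordinary run.

**Theorem 8.** *Let $m=1$, let all pairs be active, and suppose $\sigma(X^0)<\frac12$. If $\overline X^k$ has an accumulation point $U$ that is a nondegenerate minimum and is not collinear, then $\overline X^k\to U$ and $X^k-(1+(-1)^kt)U\to0$, where*

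$$1-t^2=\frac{1-\lim\sigma(X^k)}{1-\sigma(U)}>\tfrac12.$$

**Proof.** Take a subsequence of fixed parity with $\overline X^k\to U$ and $X^k\to X$. Then $U=\overline U$ supports $X$. By (2) each $X_e$ is a multiple of $U_e$, and by Theorem 2 we have $X=(1+\tau)U$ for some $\tau$. Since $\rho(U)=\eta^2(U)=1-\sigma(U)$,

$$1-\sigma(X)=(1-\tau^2)(1-\sigma(U)).$$

The loss is nonincreasing by Theorem 1, so $\sigma(X)=\lim\sigma(X^k)<\frac12$, and $\tau^2<\frac12$. Theorems 5 and 6 now apply from a late member of the subsequence. The transforms converge, necessarily to $U$. The iterates of the chosen parity converge to $X$, and the others to $2U-X$. Take $t=\pm\tau$ according to the parity. ∎

As an illustration take the three-dimensional solution for nine Dutch political parties in [8, Section 8.2]. The eigenvalues of $J$ other than $0$ and $1$ run from $0.2477$ to $0.9655$. By (7) the relaxed update has rate $0.931$ at $t=0$, a gain of $2.04$. Whenever $\kappa_1\ge\varepsilon$, the choice $t=(1-2\varepsilon)/\sqrt2$ in (7) gives

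$$r^2=\frac{1-4\varepsilon(1-\varepsilon)}{1+4\varepsilon(1-\varepsilon)}.$$

Here this is $r=0.875$, a gain of $3.82$. The only change in the algorithm is that a good initial configuration is multiplied by $1.658$.

## 6. Recursions at a fixed point

It remains to be seen whether better coefficients could achieve the same without oscillation. Consider any recursion

$$X^k=\sum_{j=1}^q\big(a_jX^{k-j}+b_j\overline X^{k-j}\big)\tag{9}$$

with real coefficients. Put $a(\zeta)=1-\sum a_j\zeta^j$ and $b(\zeta)=\sum b_j\zeta^j$. We require $a(1)=b(1)\ne0$, so that the constant solutions are those with $X=\overline X$. This class contains (1), all constant step-sizes, and the methods of Polyak and Nesterov with constant momentum.

Call (9) *safe* if, for every problem with $p=1$, every subspace $\Omega$ and every start, at least one of the sequences $X^k$ and $\overline X^k$ has a desirable accumulation point. This is a weak form of global convergence. By Theorem 4 the recursion (1) is safe for every lag.

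At a fixed point, the rate along an eigenvector of $J$ with eigenvalue $\kappa$ is

$$R(\kappa)=\max\{|z|:z\text{ is a zero of the polynomial }z^q(a(1/z)-\kappa b(1/z))\}.$$

Define $H(z)=a(1/z)/b(1/z)$ and $\mu=H'(1)$. The basic algorithm has $\mu=1$, and (1) has $\mu=\frac12$.

**Theorem 9.** *If* (9) *is safe, then either $|\mu|\ge\frac12$, or $H(z)=H(1/z)$ identically.*

**Proof.** Suppose neither holds. Then $\arg H(\mathrm e^{i\omega})=\mu\omega+O(\omega^2)$ is real analytic near zero, and does not vanish identically. So there is an even $N\ge4$ such that $\omega=2\pi/N$ and $\psi=\arg H(\mathrm e^{i\omega})$ satisfy $0<|\psi|<\frac12\omega$.

We construct a problem with $p=1$ in which $\Omega$ is identified with the complex plane, and the transform, written $\Gamma$ here, has three properties. It commutes with rotation through $\omega$. The point $1$ is regular, and $\Gamma(1)$ has argument $\psi$. And $\Gamma(1)$ is not desirable. It is enough to do this for $\psi>0$, since the mirror image serves for $-\psi$.

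Put $\theta_1=\frac12\psi$ and $\theta_2=\frac12\psi+\frac34\omega$. Then

$$0<\theta_1<\psi<\theta_2<\omega,\qquad\theta_1-\tfrac12\omega<\psi<\theta_2-\tfrac12\omega.\tag{10}$$

There is one central object, and there are $2N$ objects $(s,j)$, with $s=1,2$ and $j=1,\dots,N$. The pair formed by the central object and $(s,j)$ has weight one and dissimilarity $\delta_s>0$. All other weights are zero. Let $y_{sj}=i\,\mathrm e^{i(\theta_s+j\omega)}$. The configuration with parameter $c\in\mathbb C$ is obtained by placing the central object at $0$ and object $(s,j)$ at the real inner product $c\cdot y_{sj}$, and then centering. This is a restriction of the form $X=YC$, as in [9, Section 5]. We have $\eta^2(c)=N|c|^2$, and

$$\Gamma(c)=\frac1N\sum_{s=1}^2\delta_s\sum_{j=1}^N\operatorname{sign}(c\cdot y_{sj})\,y_{sj}.$$

This commutes with rotation through $\omega$.

For fixed $s$, the rays with arguments $\theta_s+j\omega$ divide the plane into $N$ sectors. On each open sector the inner sum is constant. By symmetry it points along the bisector, and has a positive length that depends only on $N$. Thus $\Gamma(1)$ is a positive multiple of

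$$\delta_1\mathrm e^{i(\theta_1-\omega/2)}+\delta_2\mathrm e^{i(\theta_2-\omega/2)}.$$

By the second part of (10) we can choose the normalized $\delta_s$ so that its argument is $\psi$. By the first part both $1$ and $\Gamma(1)$ are regular. They are in the same sector for $s=2$, and in different sectors for $s=1$. Hence $\Gamma(\Gamma(1))\ne\Gamma(1)$, and $\Gamma(1)$ is not desirable.

Now put

$$X^k=\frac{|\Gamma(1)|}{|H(\mathrm e^{i\omega})|}\,\mathrm e^{ik\omega}.$$

Then $\Gamma(X^k)=\mathrm e^{ik\omega}\Gamma(1)=H(\mathrm e^{i\omega})X^k$, so this periodic sequence solves (9). None of its transforms is desirable. Its members are regular and differ from their transforms, so they are not desirable either. Thus (9) is not safe. ∎

**Theorem 10.** *Suppose* (9) *is safe.*

(a) *As $\varepsilon\to0$, we have $R(1-\varepsilon)\ge1-2\varepsilon-O(\varepsilon^2)$.*

(b) *For all $0\le\kappa_1<\kappa_2=1-\varepsilon<1$, whatever the length and the coefficients of the recursion,*

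$$\max_{\kappa_1\le\kappa\le\kappa_2}R(\kappa)\ge1-4\varepsilon\,\frac{1-\kappa_1}{\kappa_2-\kappa_1}.$$

**Proof.** The rational function $H$ has a pole at infinity. If $H(z)=H(1/z)$, it has one at zero too. It then takes each value $\kappa$ at some finite nonzero $z$ and at $1/z$, so that $R(\kappa)\ge1$. By Theorem 9 we may therefore assume $|\mu|\ge\frac12$.

The equation $H(z)=1-\varepsilon$ has a solution $z=1-\varepsilon/\mu+O(\varepsilon^2)$. This proves (a).

For (b), let $R\in(0,1)$ be an upper bound for $R(\kappa)$ on the interval. If there is none, there is nothing to prove. In the disc $|\zeta|<1/R$ none of the polynomials $a-\kappa b$ with $\kappa_1\le\kappa\le\kappa_2$ vanishes. Hence

$$f=\frac{a-\kappa_2b}{a-\kappa_1b}$$

is analytic in this disc. It omits $(-\infty,0]$, because $f=-c$ means $a=\kappa b$ with $\kappa=(\kappa_2+c\kappa_1)/(1+c)$. So the principal square root $g$ of $f$ has positive real part. The Schwarz–Pick inequality for such a function on a disc of radius $s$ is $|g'(\zeta)|\le2s\operatorname{Re}g(\zeta)/(s^2-|\zeta|^2)$. At $\zeta=1$ it gives

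$$\frac{|\mu|}2\Big(\frac1{1-\kappa_2}-\frac1{1-\kappa_1}\Big)=\Big|\frac{g'(1)}{g(1)}\Big|\le\frac{2R}{1-R^2}\le\frac1{1-R}.$$

Substituting $|\mu|\ge\frac12$ gives the result. ∎

Theorems 7(b) and 10(b) concern the worst case over the same interval of eigenvalues. At a fixed point no safe recursion does better than $1-O(\varepsilon)$. The safe recursion with lag five attains $1-(1+o(1))\sqrt{\varepsilon/2}$ on a cycle whose transforms are constant.

## 7. Limitations

The rates in Section 5 are local, as are those for the basic algorithm in [6, 8]. We have not estimated the neighbourhood in Theorem 5, which depends on the problem and on $t$. On the cycle

$$E_k=1-(1-mt^2)(1-\sigma(U)),$$

so the oscillation is part of the quantity that decreases in Theorem 1. From a poor start some of it may be used up before a minimum is approached. The choice of $t$ in Theorem 7(b) requires an estimate of $\varepsilon$, although by Theorem 6 every $t^2<\frac15$ gives local convergence at every nondegenerate minimum. The numbers in Section 5 are computed from the formulas, and no experiments are reported.

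Finally, we have used throughout that $\Omega$ is a subspace and that the dissimilarities are fixed. The nonlinear restrictions, individual differences models and nonmetric problems of [9] are not covered.
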